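# On the best possible covariance inequality for quadrant dependent and associated random variables with bounded densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** For quadrant dependent random variables with bounded densities, we find the best possible bound on the distance between the joint distribution function and the product of its marginals, in terms of the covariance and the bounds on the densities. The bound is characterized by a system of equations for two plane sets. Whenever it is nontrivial it is attained by an associated pair, so it is also the best bound under association. We determine its sharp asymptotic constant and its second-order term. As an application we obtain the exact range of Blomqvist's and Spearman's coefficients under positive quadrant dependence.

*Mathematics Subject Classification:* 60E15, 62H20.
*Key words and phrases:* quadrant dependence, association, covariance, sharp inequality.

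## 1. Introduction

Limit theorems for positively or negatively dependent random variables (r.v.'s) often require passing from the covariance of two variables to the covariance of their indicators,
$$H_{X,Y}(x,y)=P(X\le x,\ Y\le y)-P(X\le x)P(Y\le y).$$
Following Lehmann [5], we call $X,Y$ positively quadrant dependent (PQD) if $H_{X,Y}\ge0$, and negatively quadrant dependent (NQD) if $H_{X,Y}\le0$. They are associated, in the sense of Esary, Proschan and Walkup [3], if $\operatorname{Cov}(f(X,Y),g(X,Y))\ge0$ for all bounded coordinatewise nondecreasing $f,g$. Association is strictly stronger than PQD. We write $\operatorname{Cov}_H(X,Y)=\iint H_{X,Y}$ for the Hoeffding covariance, which equals the usual covariance when the latter exists.

Let $X,Y$ be PQD or NQD with bounded densities $f_X,f_Y$, and put
$$c=\|f_X\|_\infty\|f_Y\|_\infty\,|\operatorname{Cov}_H(X,Y)|. \tag{1}$$
Bagai and Prakasa Rao [1] and Roussas [11] bounded $\sup|H_{X,Y}|$ by a multiple of the cube root of the covariance for associated r.v.'s. Matuła [6, Theorem 1] proved for all PQD and NQD pairs that
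$$\sup|H_{X,Y}|\le\tfrac32\sqrt[3]2\,\big(\|f_X\|_\infty+\|f_Y\|_\infty\big)^{2/3}|\operatorname{Cov}_H(X,Y)|^{1/3}, \tag{2}$$
and asked whether this can be improved. Further inequalities of this type are due to Matuła and Ziemba [8], [9]. Under stronger dependence assumptions there are bounds linear in the covariance [7].

The closest earlier result is Demichev's optimal estimate for associated r.v.'s [2]. As we recall it, it has the order of the square root of the covariance with a logarithmic factor, and is optimal up to a multiplicative constant. We did not have the full text of [2] at hand, and no proof below depends on it. We credit the optimal order of magnitude to that paper and do not claim it as new.

Our aim is the exact bound. Theorem 1 identifies, for every $c$, the smallest number $\Lambda(c)$ such that $\sup|H_{X,Y}|\le\Lambda(c)$ always holds, and shows that it is the same for PQD, NQD and associated pairs. The function $\Lambda$ is given through a system of equations, not in closed form. Theorem 2 gives explicit two-sided estimates, from which
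$$\Lambda(c)=\frac1{1+w}\sqrt{\frac c2\Big(\ln\frac1c+\ln\ln\frac1c+O(1)\Big)}\qquad(c\to0),$$
where $w=0.27846\ldots$ is the root of $w+1+\ln w=0$. The method is the usual primal–dual argument of linear programming, combined with Hoeffding's identity.

## 2. Inequalities

By a *diagram* we mean a Borel set $D\subset[0,1]^2$ which is symmetric about the line $s=t$ and contains $[0,s]\times[0,t]$ whenever it contains $(s,t)$. Let $|D|$ be its area and $d(s)$ the length of its section at $s$, with $d(s)=0$ for $s>1$. For $s,t\ge0$ put
$$N_D(s,t)=\int_0^1d-\int_0^sd-\int_0^td, \tag{3}$$
$$p_D(s,t)=\big|D\cap\big((s,\infty)\times(t,\infty)\big)\big|,\qquad q_D(s,t)=\big|\big([0,s]\times[0,t]\big)\setminus D\big|.$$
By inclusion and exclusion,
$$N_D+st=p_D+q_D,\qquad\text{and hence}\qquad N_D\le p_D. \tag{4}$$

For $0<h\le1/4$, consider the following system for two diagrams $\Phi,\Psi$ and a number $\kappa>0$:
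$$\Phi=\{N_\Psi(s,t)>st\},\qquad\Psi=\{N_\Phi(s,t)+\kappa>st\},\qquad|\Psi|=4h. \tag{5}$$
Sets written in this way are understood as subsets of $[0,1]^2$. Define $\gamma(0)=0$ and
$$\gamma(h)=\frac18\Big(\iint_\Psi st\,ds\,dt+\iint_\Phi\big(N_\Psi(s,t)-st\big)\,ds\,dt\Big). \tag{6}$$
Finally, let $c_0=(2\ln2-1)/8=0.0482\ldots$

**Theorem 1.** (i) *The system (5) has a solution for every $0<h\le1/4$, and (6) does not depend on the solution chosen. The function $\gamma$ is a convex increasing homeomorphism of $[0,1/4]$ onto $[0,c_0]$.*

(ii) *Let $\Lambda$ be the inverse of $\gamma$, extended by $\Lambda(c)=1/4$ for $c>c_0$. If $X,Y$ are PQD or NQD r.v.'s with bounded densities, then*
$$\sup_{x,y\in\mathbb R}|H_{X,Y}(x,y)|\le\Lambda\big(\|f_X\|_\infty\|f_Y\|_\infty|\operatorname{Cov}_H(X,Y)|\big). \tag{7}$$

(iii) *For every $0<c\le c_0$, exactly one PQD law with uniform marginals on $[0,1]$ and covariance $c$ gives equality in (7). This law is associated.*

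The proof uses three lemmas.

**Lemma 1.** *The system (5) has a solution.*

PROOF. For $h=1/4$ take $\Psi=[0,1]^2$, $\Phi=\{s+t+st<1\}$ and $\kappa=2$.

Let $h<1/4$. The nonincreasing functions $d:[0,1]\to[0,1]$ with integral $4h$ form a convex compact subset $\mathcal D$ of $L^1[0,1]$. For $d\in\mathcal D$, define $N_d$ by the right-hand side of (3) and form the diagrams
$$\Phi=\{N_d>st\},\qquad\Psi_\kappa=\{N_\Phi+\kappa>st\},\quad\kappa\in\mathbb R.$$
The functions $N_d-st$ and $N_\Phi-st$ are continuous, and strictly decreasing in $t$ for $s>0$, so their level sets have area zero. Hence $|\Psi_\kappa|$ passes continuously from 0 to 1, and is strictly increasing while it lies in $(0,1)$. There is therefore a unique $\kappa$ with $|\Psi_\kappa|=4h$. Assign to $d$ the section function of this $\Psi_\kappa$.

This map of $\mathcal D$ into itself is continuous. Indeed, if $d_n\to d$ in $L^1$, then $N_{d_n}\to N_d$ uniformly. As level sets are null, $|\Phi_n\triangle\Phi|\to0$, so $N_{\Phi_n}\to N_\Phi$ uniformly. Strict monotonicity gives $\kappa_n\to\kappa$, and the resulting sets again converge in measure. Schauder's theorem now gives a solution of (5) with a real $\kappa$.

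It remains to show that $\kappa>0$. By (4), $\{N_D>st\}\subset D$ for every diagram $D$. If $\kappa\le0$, it follows that $\Psi\subset\Phi\subset\Psi$. Let $r=\sup\{s:(s,s)\in\Psi\}>0$. From $\Psi=\Phi$ we get $N_\Psi(r,r)\ge r^2$. But $p_\Psi(r,r)=q_\Psi(r,r)=0$, so (4) gives $N_\Psi(r,r)=-r^2$, a contradiction. □

It is convenient to rescale. Let $U,V$ be r.v.'s, each uniform on $[0,1]$, and fix a base point $(u_0,v_0)\in(0,1)^2$. The vector $(2U-2u_0,\,2V-2v_0)$ takes values in a square $Q$ of side 2. Let $\mu$ be four times its law, and put
$$K(s,t)=4H_{U,V}(u_0+s/2,\ v_0+t/2).$$
Then $K$ is continuous, vanishes outside $Q$, and satisfies $\iint K=16\operatorname{Cov}(U,V)$. The base point $(1/2,1/2)$ corresponds to the square $Q_0=[-1,1]^2$.

For a diagram $D$ and $\kappa\ge0$, define on $\mathbb R^2$
$$G_{D,\kappa}(s,t)=\begin{cases}p_D(|s|,|t|),&st\ge0,\\[2pt]\big(N_D(|s|,|t|)+\kappa-|st|\big)^+,&st<0.\end{cases}$$
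These functions will provide both the inequality and the extremal laws.

**Lemma 2.** (a) *Let $G=G_{D,\kappa}$. There is a locally finite measure $m\ge0$, charging no horizontal or vertical line, such that for all $U,V$ and base points as above*
$$16\operatorname{Cov}(U,V)=2\kappa K(0,0)-\iint_QG+\int G\,d\mu+\int K\,dm. \tag{8}$$
*In each open quadrant, $m$ vanishes on $\{G>0\}$ and is Lebesgue measure on the interior of $\{G=0\}$.*

(b) *The function $K_D(s,t)=G_{D,0}(s,-t)$ is the function $K$ of a PQD pair with uniform marginals and base point $(1/2,1/2)$. Its maximum is $K_D(0,0)=|D|$, and the corresponding measure $\mu_D$ vanishes on $\{K_D>0\}$.*

PROOF. (a) On $[0,\infty)^2$, the function $st-N_D-\kappa$ is continuous, coordinatewise nondecreasing, and has nonnegative rectangle increments. Since $x\mapsto x^+$ is convex and nondecreasing, $e=(st-N_D-\kappa)^+$ has the same properties. It vanishes on the axes, where $N_D\ge0$. Thus $e$ is the distribution function of a measure on $(0,\infty)^2$.

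Define $m$ by reflecting this measure into the second and fourth quadrants. In the first and third quadrants, use in the same way Lebesgue measure on $(0,\infty)^2\setminus D$, whose distribution function is $q_D$. The stated local properties of $m$ follow from this definition, because $e$ is continuous, and where $e>0$ it differs from $st$ by a sum of functions of one variable.

Let $R(s,t)$ be the rectangle with opposite vertices $(0,0)$ and $(s,t)$. By (4),
$$G(s,t)=N_D(|s|,|t|)+st+\kappa I_{[st<0]}-\operatorname{sgn}(st)\,m(R(s,t)). \tag{9}$$
Let $\nu$ be $\mu$ minus Lebesgue measure on $Q$. Its marginals vanish. Hence the north-east and south-west quadrants with vertex $(s,t)$ have $\nu$-measure $K(s,t)$, and the other two have $\nu$-measure $-K(s,t)$. Fubini's theorem gives
$$\int\operatorname{sgn}(st)\,m(R(s,t))\,d\nu=\int K\,dm,\qquad\int st\,d\nu=\iint K.$$
Moreover $\nu\{st<0\}=-2K(0,0)$. The term $N_D(|s|,|t|)$ has $\nu$-integral zero, being a sum of functions of one variable. Integrating (9) with respect to $\nu$ yields (8).

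(b) Apply (9) with $\kappa=0$. It shows that $K_D$ is continuous, and that the rectangle increments of $K_D+st$ are given by the reflection of $m$ in the horizontal axis. By (4), $0\le K_D(s,t)\le p_D(|s|,|t|)\le|D|$, so $K_D$ vanishes outside the interior of $Q_0$. Therefore $\frac14\big(K_D+(s+1)(t+1)\big)$ is a PQD distribution function on $Q_0$ with uniform marginals. Its measure $\mu_D$ is the reflection of $m$ restricted to $Q_0$, and the last assertion follows from (a). □

**Lemma 3.** *Let $U,V$ be PQD and uniform on $[0,1]$, and write $H=H_{U,V}$. Suppose that for all $u_1<u_2$ and $v_1<v_2$ in $[0,1]$,*
$$\min\{H(u_1,v_1),H(u_2,v_2)\}\le\max\{H(u_1,v_2),H(u_2,v_1)\}. \tag{10}$$
*Then $U,V$ are associated. In particular, the pairs in Lemma 2(b) are associated.*

PROOF. Association is preserved under convergence in distribution [3]. On a finite grid, a nondecreasing function is a constant plus a nonnegative combination of indicators of upper sets. So it suffices to prove, for upper sets $A,B$ made of cells of a finite grid, that
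$$P(A\cap B)P(A^c\cap B^c)\ge xy,\qquad x=P(A\setminus B),\quad y=P(B\setminus A). \tag{11}$$
Here $P$ denotes the law of $(U,V)$. We may assume $0<x\le y$.

The sets $A$ and $B$ lie above two lattice paths from the north-west to the south-east corner of the square. The common vertices $z_0,\dots,z_n$ of these paths divide $A\triangle B$ into pieces $E_1,\dots,E_n$, some possibly empty. The piece $E_j$ lies in the rectangle with opposite vertices $z_{j-1},z_j$, and is contained in $A\setminus B$ or in $B\setminus A$. The open north-east quadrant of each $z_j$, within the square, lies in $A\cap B$. The open south-west quadrant lies in $A^c\cap B^c$.

Put $\sigma_j=P(E_1\cup\dots\cup E_j)$. By PQD at $z_j$, the left-hand side of (11) is at least $\sigma_j(x+y-\sigma_j)$. This proves (11) if some $\sigma_j$ belongs to $[x,y]$.

Otherwise choose $j$ with $\sigma_{j-1}<x$ and $\sigma_j>y$. Put $a=\sigma_{j-1}$, $b=x+y-\sigma_j$ and $q=P(E_j)$. Then $a,b<x$. Also $x\le a+b$, since one of $A\setminus B$, $B\setminus A$ is disjoint from $E_j$. Consequently
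$$xy=x(a+b-x)+xq\le ab+aq+bq.$$

The horizontal and vertical lines through $z_{j-1}$ and $z_j$ divide the square into nine rectangles, some possibly degenerate. Let $\pi_{il}$ be their probabilities, with rows numbered from the top and columns from the left. Let $r_i$ and $k_l$ be the row and column sums. Since $a\le\pi_{11}$, $q\le\pi_{22}$ and $b\le\pi_{33}$, it suffices to show
$$(\pi_{12}+\pi_{13}+\pi_{23})(\pi_{21}+\pi_{31}+\pi_{32})\ge\pi_{11}\pi_{22}+\pi_{11}\pi_{33}+\pi_{22}\pi_{33}. \tag{12}$$

If the central rectangle is $[u_1,u_2]\times[v_1,v_2]$, then $\pi_{23}-r_2k_3=H(u_2,v_1)-H(u_2,v_2)$. Analogous formulas hold for $\pi_{12},\pi_{21},\pi_{32}$. Thus (10) says that $\pi_{il}\ge r_ik_l$ for at least one of these four entries. Both PQD and (12) are invariant under reflection in either diagonal, so we may assume $\pi_{23}\ge r_2k_3$. Then $\pi_{22}\le r_2(1-k_3)$.

PQD at $z_j$ gives $\pi_{33}\le r_3k_3$ and $\pi_{31}+\pi_{32}\ge r_3(1-k_3)$. Hence
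$$\pi_{23}(\pi_{31}+\pi_{32})\ge r_2r_3k_3(1-k_3)\ge\pi_{22}\pi_{33}.$$
PQD at $z_{j-1}$ gives
$$(\pi_{12}+\pi_{13})(\pi_{21}+\pi_{31})\ge\pi_{11}(\pi_{22}+\pi_{33}).$$
The sum of these two inequalities implies (12).

Finally we check (10) for $K_D$ on a rectangle $[s_1,s_2]\times[t_1,t_2]$. In each closed quadrant, $K_D$ is nonincreasing in $|s|$ and in $|t|$. This settles the case where the rectangle lies on one side of a coordinate axis. Otherwise $s_1<0<s_2$ and $t_1<0<t_2$. By (4), $K_D(s,t)\le K_D(-s,t)$ whenever $st>0$. If $s_2\ge|s_1|$, we get
$$K_D(s_2,t_2)\le K_D(-s_2,t_2)\le K_D(s_1,t_2).$$
If $s_2<|s_1|$, we get $K_D(s_1,t_1)\le K_D(-s_1,t_1)\le K_D(s_2,t_1)$. □

PROOF OF THEOREM 1. Fix a solution of (5). Let $G=G_{\Phi,\kappa}$, with the measure $m$ of Lemma 2(a). The sets $\Phi,\Psi$ are relatively open in $[0,1]^2$. Since $\kappa>0$, we have $(1,0)\in\Psi$. Therefore $N_\Psi(s,0)>0$, that is $(s,0)\in\Phi$, for all $0\le s<1$.

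*Step 1: the extremal pair.* By (6), the pair given by $K_\Psi$ has covariance $\gamma(h)$, because $\iint_{[0,1]^2}p_\Psi=\iint_\Psi st$. For this pair $\sup H=h$.

By (5), off the axes and in the interior of $Q_0$, the functions $G$ and $K_\Psi$ are positive on the same set $W$. It consists of the points with $st>0$ and $(|s|,|t|)\in\Phi$, and those with $st<0$ and $(|s|,|t|)\in\Psi$. Lemma 2 gives $\int G\,d\mu_\Psi=\int K_\Psi\,dm=0$, so (8) becomes
$$16\gamma(h)=8\kappa h-\iint_{Q_0}G.$$
Now take any PQD pair $U,V$ with uniform marginals and any base point, and put $h'=H_{U,V}(u_0,v_0)$. Subtracting the last identity from (8), we obtain
$$16\big(\operatorname{Cov}(U,V)-\gamma(h)\big)=8\kappa(h'-h)+\Big(\iint_{Q_0}G-\iint_QG\Big)+\int G\,d\mu+\int K\,dm. \tag{13}$$
The last two terms are nonnegative.

*Step 2: the position of the base point.* We claim that if $h'\ge h$ and $Q\ne Q_0$, then $\iint_QG<\iint_{Q_0}G$.

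The parts of $Q$ in the first and third quadrants each contribute at most $\iint_{[0,1]^2}p_\Phi$. One of them has a side shorter than 1. It contributes strictly less, because $\Phi$ is relatively open and contains $(s,0)$ and $(0,s)$ for all $s<1$.

The other two parts are rectangles with sides $1+x,1+y$ and $1-x,1-y$, for some $x,y\in(-1,1)$. Put $g=(N_\Phi+\kappa-st)^+$ and $J(s,t)=\int_0^s\int_0^tg$, and let
$$S_1=J(1+|x|,1+|y|)+J(1-|x|,1-|y|),$$
$$S_2=J(1+|x|,1-|y|)+J(1-|x|,1+|y|).$$
Since $g$ is coordinatewise nonincreasing, $J$ is concave in each variable. Thus $S_1+S_2\le4J(1,1)$. Also $S_1-S_2$ is the integral of $g$ over $[1-|x|,1+|x|]\times[1-|y|,1+|y|]$, and is nonnegative. Hence $S_2\le2J(1,1)$, which is the corresponding contribution for $Q_0$.

If $xy\le0$, the two parts contribute $S_2$, and the claim follows. If $xy>0$, they contribute $S_1$. The smaller part has $\mu$-measure $(1-|x|)(1-|y|)-4h'\ge0$, so
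$$(1-|x|)(1-|y|)\ge|\Psi|.$$
It follows that $(1-|x|,1-|y|)\notin\Psi$, since otherwise the relatively open diagram $\Psi$ would contain a rectangle of area greater than $|\Psi|$. By (5), $g$ vanishes at this point, and hence to the north-east of it. Therefore $S_1=S_2$, and the claim is proved.

*Step 3: proof of (i) and (ii).* Steps 1 and 2 show that
$$\gamma(h)=\min\big\{\operatorname{Cov}(U,V):\ U,V\text{ are PQD, uniform on }[0,1],\ \sup H_{U,V}\ge h\big\}. \tag{14}$$
In particular $\gamma(h)$ is positive and does not depend on the solution of (5).

Apply (13) to the extremal pair for any $h'\in[0,1/4]$, with $Q=Q_0$; for $h'=0$ use independent r.v.'s. This gives $\gamma(h')\ge\gamma(h)+\frac\kappa2(h'-h)$. So $\gamma$ has a supporting line of positive slope at each $h>0$, and a horizontal one at 0. It is therefore convex, continuous and strictly increasing. For $h=1/4$,
$$8\gamma(1/4)=\frac14+\int_0^1\frac{(1-s)^2}{2(1+s)}\,ds=2\ln2-1.$$
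Together with Lemma 1, this proves (i).

In (ii), replacing $Y$ by $-Y$ if necessary, we may assume that $X,Y$ are PQD. Let $F_X,F_Y$ be their distribution functions. The r.v.'s $U=F_X(X)$ and $V=F_Y(Y)$ are uniform, and $H_{X,Y}(x,y)=H_{U,V}(F_X(x),F_Y(y))$. Thus $U,V$ are PQD, the two suprema agree, and
$$\operatorname{Cov}(U,V)=\iint H_{X,Y}(x,y)f_X(x)f_Y(y)\,dx\,dy\le c,$$
with $c$ as in (1). Now (7) follows from (14).

*Step 4: proof of (iii).* Take $h=\Lambda(c)$. The pair given by $K_\Psi$ attains equality, and it is associated by Lemma 3.

For any other pair attaining equality, choose the base point with $h'=h$. All terms in (13) then vanish. Hence $Q=Q_0$, $\mu(W)=0$ and $\int K\,dm=0$. By Lemma 2(a) and continuity, $K=0$ at all points outside $W$ which are not on the axes. So $\mu$ is Lebesgue measure on the interior of $Q_0\setminus W$.

In each of the second and fourth quadrants, this accounts for the whole mass $1-|\Psi|$ of $\mu$. Therefore $\mu=\mu_\Psi$ and $K=K_\Psi$ on these two closed quadrants. If $(s,t)\in W$ and $st>0$, then $\mu(R(s,t))=0$, whence
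$$K(s,t)=K(s,0)+K(0,t)-K(0,0)-st.$$
The same holds for $K_\Psi$, so $K=K_\Psi$ everywhere. □

*Remark 1.* If $U,V$ is an extremal pair and $a,b>0$, then $X=U/a$, $Y=\pm V/b$ give equality in (7) with $\|f_X\|_\infty=a$ and $\|f_Y\|_\infty=b$. Thus, given upper bounds on the two densities and on $|\operatorname{Cov}_H|$, the estimate (7) cannot be lowered for PQD, NQD or associated pairs. The extremal law is obtained from the independent one by removing all mass from the cross-shaped set $W$, and placing it on the two curves which bound $W$ in the first and third quadrants.

We now estimate $\Lambda$ explicitly. Let $w$ be the root of $w+1+\ln w=0$, and put $\theta=(1+w)^2=1.6344\ldots$

**Theorem 2.** *For $0<c\le c_0$,*
$$\frac c{2\theta}\Big(\ln\frac1c+\ln\ln\frac1c-\frac52\Big)\le\Lambda(c)^2\le\frac c{2\theta}\Big(\ln\frac1c+\ln\ln\frac1c+\frac32\Big). \tag{15}$$
*In particular, $\Lambda(c)/\sqrt{c\ln(1/c)}\to1/\big(\sqrt2\,(1+w)\big)=0.5530\ldots$ as $c\to0$.*

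PROOF. Put $\ell=\ln(1/c)$, so that $\ell>3$. For $0<z\le1$, let $D_z=\{st<z\}$ and $L=\ln(1/z)$. The product of two independent uniform r.v.'s has density $\ln(1/p)$ on $(0,1)$, and so
$$|D_z|=z(L+1),\qquad\iint_{D_z}st=\frac{z^2}2\Big(L+\frac12\Big),\qquad\iint_{D_z}\ln\frac z{st}=z(L+2). \tag{16}$$
For $D_{wz}$, the same formulas hold with $wz$ and $L+1+w$ in place of $z$ and $L$. The section function $d(s)=\min(1,z/s)$ of $D_z$ satisfies $\int_0^sd\ge z+z\ln(s/z)$ for $0<s\le1$. Hence
$$N_{D_z}(s,t)\le z\ln\frac z{st}-z,\qquad0<s,t\le1. \tag{17}$$

*The upper bound.* Take $G=G_{D_{wz},\theta z}$ and write $p=|st|$. By (4), (17) and $\ln w=-1-w$, on $Q_0$ we have
$$G\le\Big(p-wz+wz\ln\frac{wz}p\Big)I_{[p<wz]}\quad(st>0),\qquad G\le\Big(z-p+wz\ln\frac zp\Big)I_{[p<z]}\quad(st<0).$$
By (16),
$$\iint_{Q_0}G\le2w^2z^2\Big(\frac{L+1+w}2+\frac54\Big)+2z^2\Big(\Big(\frac12+w\Big)L+\frac34+2w\Big)=\theta z^2\Big(L+\frac32+w\Big).$$
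Apply (8) with this $G$ to the extremal pair with covariance $c$, for which $Q=Q_0$ and $K(0,0)=4\Lambda(c)$. Dropping the two nonnegative terms gives
$$\Lambda(c)\le\frac{2c}{\theta z}+\frac z{16}(2L+3+2w). \tag{18}$$

Let $\lambda=\ell+\ln\ell+3/2$, so that $\lambda\le2\ell$, and choose $z=\sqrt{32c/(\theta\lambda)}<1$. The first term in (18) equals $z\lambda/16$. Since $\ln(\theta/32)+3+2w<0.6$,
$$2L+3+2w\le\ell+\ln\lambda+0.6\le\ell+\ln\ell+\ln2+0.6\le\lambda.$$
Thus $\Lambda(c)\le z\lambda/8$, which is the upper bound in (15).

*The lower bound.* Let $U,V$ be the pair given by $K_{D_z}$. Then $4\sup H_{U,V}=z(L+1)$. By (17), on $(0,1]^2$,
$$(N_{D_z}-st)^+\le\Big(wz-st+z\ln\frac{wz}{st}\Big)I_{[st<wz]}.$$
Using (16) again, we obtain
$$\begin{aligned}16\operatorname{Cov}(U,V)&=2\iint_{D_z}st+2\iint_{[0,1]^2}(N_{D_z}-st)^+\\&\le z^2\Big(\theta L+\frac12+6w+\frac92w^2+w^3\Big)\le\theta z^2\Big(L+\frac85\Big).\end{aligned}$$
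Since $16c_0<8\theta/5$, we can choose $z\in(0,1)$ for which the last expression equals $16c$. By (7),
$$\Lambda(c)^2\ge\frac c\theta\cdot\frac{(L+1)^2}{L+8/5}\ge\frac c{2\theta}\Big(2L+\frac45\Big).$$
By the choice of $z$,
$$2L=\ell+\ln\frac{\theta(L+8/5)}{16}.$$
This first gives $2L\ge\ell-2$, so $L+8/5\ge\ell/2$. Substituting back, we get $2L\ge\ell+\ln\ell+\ln(\theta/32)\ge\ell+\ln\ell-3$. The lower bound follows. □

*Remark 2.* The right-hand side of (2) is at least $3c^{1/3}$. For $c=10^{-4}$ this exceeds $0.139$, while (15) places the exact bound between $0.0165$ and $0.0199$.

## 3. Applications

Let $X,Y$ have continuous distribution functions, and put $U=F_X(X)$, $V=F_Y(Y)$. Spearman's and Blomqvist's coefficients are
$$\rho=12\operatorname{Cov}(U,V),\qquad\beta=4H_{U,V}(1/2,1/2).$$
If $X,Y$ are PQD or NQD, Theorem 1 applied to $U,V$ gives the sharp inequality $\sup|H_{X,Y}|\le\Lambda(|\rho|/12)$. No densities are needed here.

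Without dependence assumptions, the exact bounds on $\rho$ given $\beta$ are known (see [10] and [4, Section 4]):
$$\tfrac3{16}(1+\beta)^3-1\le\rho\le1-\tfrac3{16}(1-\beta)^3. \tag{19}$$
The upper bound is attained when $(U,V)$ has distribution function
$$C_\beta(u,v)=\min\Big\{u,\ v,\ \tfrac{1+\beta}4+\big(u-\tfrac12\big)^++\big(v-\tfrac12\big)^+\Big\}.$$
Theorem 1 supplies the lower boundary under positive quadrant dependence.

**Corollary 1.** *A point $(\beta,\rho)$ is attained by PQD r.v.'s with continuous distribution functions if and only if*
$$0\le\beta\le1,\qquad12\gamma(\beta/4)\le\rho\le1-\tfrac3{16}(1-\beta)^3.$$
*The lower boundary is attained by associated r.v.'s. It equals $3\ln2-3/2$ at $\beta=1$, and it is asymptotic to $\frac34(1+w)^2\beta^2/\ln(1/\beta)$ as $\beta\to0$.*

PROOF. Necessity follows from (14) and (19). The extremal pairs of Theorem 1 have their maximum at $(1/2,1/2)$, so they attain the lower boundary; for $\beta=0$ take independent r.v.'s.

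On $[0,1]^2$ we have $uv\le\frac14+(u-\frac12)^++(v-\frac12)^+$. Hence $C_\beta$ is PQD for $\beta\ge0$, and the upper boundary is attained as well. Mixtures of the two laws with the same $\beta$ are PQD and give all intermediate values of $\rho$.

The value at $\beta=1$ is $12c_0$. Finally, (15) implies $\gamma(h)\sim\theta h^2/\ln(1/h)$ as $h\to0$, which gives the asymptotic formula. □
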